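# Proportionally Representative Participatory Budgeting beyond Solid Coalitions

Claude

*Autonomous unpublished manuscript*

## Abstract

In participatory budgeting (PB) with weak ordinal preferences, Aziz and Lee showed how to give every solid coalition its share of the budget, up to one project, in polynomial time. They call this guarantee Inclusion PSC (IPSC). We keep IPSC and extend it, at a logarithmic loss, to *every* group of voters.

For $m$ projects, budget $L$, and arbitrary costs and voter weights, our polynomial-time rule has the following property. Take any group and any rejected project $c$ of cost $w(c)\le L$. The spending on projects that some member weakly prefers to $c$ falls short of the group's share by less than $w(c)\bigl(1+\log_2(2mL/w(c))\bigr)$. The same outcome satisfies a PB extension of the recent Strong-PSC axiom.

A second algorithm keeps IPSC and removes the dependence on $m$. If it may spend $(1+\varepsilon)L$, where $0<\varepsilon\le1$, its shortfall is $O(w(c)\log(2/\varepsilon))$. For committees of size $k$, a worst-case shortfall of $\Omega(\log k/\log\log k)$ seats is unavoidable. For even $k$, every rule satisfying Rank-JR, including the rule of Aziz and Lee, has worst-case shortfall at least $k/4$.

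## Introduction

Participatory budgeting lets a community decide which projects to fund from a limited budget. A basic fairness demand is that a group of voters should direct a part of the budget proportional to its size.

For ranked ballots, the classical form of this demand is *proportionality for solid coalitions* (PSC), due to Dummett (1984). Aziz and Lee (2021) extended it to PB with ties and weighted voters. Their main result is that the PB Expanding Approvals Rule (PB-EAR) satisfies their axiom IPSC in polynomial time.

IPSC protects a group only if all its members put the same set of projects at the top of their ballots. Aziz and Lee point out that the corresponding requirement for all groups may be unsatisfiable. Later axioms protect more groups. Rank-PJR+ (Brill and Peters 2023) measures representation at a common rank. Strong-PSC (Aziz, Guo, and Lederer 2026), also called robust PSC (Micha and Kizilkaya 2026), deducts one seat for each candidate that spoils a group's solidity. As we show, a committee can satisfy both axioms while a quarter of the electorate prefers one rejected candidate to every winner, however large the committee is.

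We ask how much can be promised to arbitrary groups without taking anything from solid ones. Table 1 summarizes the answer for committees.

| Rule | Satisfies PSC | Worst-case shortfall of a group |
|---|---|---|
| PB-EAR, or any Rank-PJR+ rule | yes | at least $k/4$ for even $k$ (Proposition 4) |
| Single transferable vote (STV) | yes | at least $k/2$ (Example 1) |
| **This paper** | yes | $O(\log k)$ (Proposition 2) |
| Any rule | not required | $\Omega(\log k/\log\log k)$ (Proposition 3) |

*Table 1: Shortfall in seats, for $k\ge2$ seats and strict preferences.*

**Contributions.** We introduce *$\alpha$-Universal IPSC*, which places a requirement on every group and implies IPSC for every $\alpha$. Our main result (Proposition 1) is that a reweighted version of PB-EAR satisfies it with logarithmic $\alpha$, in the full model of Aziz and Lee. For committees, it yields Strong-PSC and caps the total deduction for unelected spoilers at a logarithmic number of seats (Corollary 1).

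Proposition 2 combines IPSC with a bound for all groups that is independent of the number of projects. We do not claim Strong-PSC for this second algorithm.

Proposition 3 shows that both bounds are optimal up to a $\log\log k$ factor on committee instances with polynomially many candidates. Our rules do not satisfy Rank-PJR+, and Proposition 4 shows that no rule with sublinear shortfall can.

## Related Work

The closest guarantees are those named above. Brill and Peters (2023) prove that the expanding approvals rule satisfies Rank-PJR+. Aziz, Guo, and Lederer (2026) and Micha and Kizilkaya (2026) prove that STV satisfies Strong-PSC, and that Strong-PSC is compatible with Rank-PJR+. These two papers assume strict preferences and unit costs. Micha and Kizilkaya show that one seat per spoiler is a necessary deduction, using an example whose spoiler is elected. Our improvement concerns the unelected spoilers.

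*Local stability* (Aziz et al. 2017) limits the number of voters who prefer a rejected candidate to all winners. It can be approximated within a constant factor (Jiang, Munagala, and Wang 2020; Charikar et al. 2025). Song, Nguyen, and Lin (2025) extend this to comparisons with a voter's $t$-th best winner, for a given $t$. For local stability alone, these constants are better than our logarithm. Those results do not assert PSC or an additive guarantee for groups of all sizes.

For approval ballots, the core of a committee election is nonempty (Becker, Greger, and Peters 2026). Skowron (2026) obtains the core up to one project for a given additive utility profile. We use only rankings.

Our proofs borrow several ideas.

- The first rule uses multiplicative weights (see Arora, Hazan, and Kale 2012). Its counting step is a weighted form of the analysis of Greedy Monroe by Skowron, Faliszewski, and Slinko (2015).
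- The second algorithm uses a minimax argument, preference thresholds and geometrically shrinking phases, following Cheng et al. (2020) and Jiang, Munagala, and Wang (2020).
- The tree in Proposition 3 is modelled on Hoffman's example in discrepancy theory (see Matoušek 1999).

## Preliminaries

A PB instance has a set $N$ of $n$ voters, a set $C$ of $m$ projects, and a budget $L>0$. Project $c$ costs $w(c)>0$. Voter $i$ has a weak order $\succsim_i$ on $C$ and a weight $b_i>0$, with $\sum_i b_i=n$. Her *share* is $\beta_i=b_iL/n$. All numbers are rational, and costs and shares extend to sets by addition.

An outcome $W\subseteq C$ is *feasible* if $w(W)\le L$. We write $\Lambda(c)=\max\{1,L/w(c)\}$. Multi-winner voting is the case of unit costs, equal weights and $L=k$.

For nonempty sets $S\subseteq N$ and $C'\subseteq C$, define
$$
\begin{aligned}
U(S,C')&=\{d\in C : d\succsim_i c \text{ for some } i\in S,\ c\in C'\},\\
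Y(S,C')&=\{d\in C\setminus C' : d\succ_i c \text{ for some } i\in S,\ c\in C'\}.
\end{aligned}
$$
We call the members of $Y(S,C')$ *spoilers*. The group $S$ *solidly supports* $C'$ exactly when there are no spoilers. In that case $U(S,C')$ consists of $C'$ and what Aziz and Lee call its periphery.

The *shortfall* of $S$ for $C'$ under an outcome $W$ is
$$\sigma(S,C')=\beta(S)-w\bigl(W\cap U(S,C')\bigr).$$

**Definition 1 (IPSC; Aziz and Lee 2021).** An outcome $W$ satisfies IPSC if $\sigma(S,C')<w(c)$ whenever $S$ solidly supports $C'$ and $c\in C'\setminus W$.

## Proportional Representation for Arbitrary Groups

Two examples show how a group can fail to be solid.

**Example 1 (Many spoilers).** There are $k\ge2$ seats and $2k$ voters. Each voter ranks a different candidate first, and all rank the one remaining candidate $d$ second. STV eliminates $d$ immediately and elects $k$ of the first choices. The other $k$ voters have a share of $k/2$ seats, and each prefers $d$ to every winner. Their shortfall for $\{d\}$ is $k/2$.

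**Example 2 (One cheap spoiler).** There are 100 voters of equal weight, and $L=100$. Sixty voters rank three projects, each costing 18, above all others, except that some of them place a project of cost 2 among these three. The sixty do not solidly support the three projects, although their share would pay for all four.

### The New Concept

Our axiom covers both situations. A group's guarantee is weakened by at most the cost of its unfunded spoilers, and this deduction is capped however many spoilers there are.

**Definition 2 ($\alpha$-Universal IPSC).** Let $\alpha:C\to\mathbb R_{\ge0}$. An outcome $W$ satisfies *$\alpha$-UIPSC* if, for all nonempty $S\subseteq N$, all $C'\subseteq C$ and all $c\in C'\setminus W$,
$$\sigma(S,C')<w(c)+\min\bigl\{\,w(Y(S,C')\setminus W),\ \alpha(c)\,w(c)\,\bigr\}.$$

For a solid coalition the minimum is zero, so $\alpha$-UIPSC implies IPSC. In Example 2, the first term of the minimum forces all three projects to be funded. The second term gives
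$$\sigma(S,\{c\})<(1+\alpha(c))\,w(c)$$
for every group and every rejected project, with no assumption on the ballots.

## Computing Outcomes for Arbitrary Groups

PB-EAR gives each voter her share as money and lets voters move down their rankings at a common speed until they can afford a project. We change how distance down a ranking is measured. Each unfunded project has a length, which grows whenever voters pass over that project to pay for something they like less.

**Algorithm 1: Reweighted PB-EAR**

1. Set $W=\emptyset$, $x_i=\beta_i$ for all $i\in N$, and $g(c)=1$ for all $c\in C$.
2. While some $c\notin W$ has $w(c)\le x(N)$:
   - (a) Let $P_i(c)=\{d\notin W:d\succ_i c\}$ and $D(P)=\sum_{d\in P}g(d)/w(d)$.
   - (b) Find the least $\lambda$ such that, for some $d\notin W$, the voters with $D(P_i(d))\le\lambda$ hold at least $w(d)$.
   - (c) Add such a $d$ to $W$. Deduct from these voters payments $p_i\in[0,x_i]$ that sum to $w(d)$. Other voters have $p_i=0$.
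   - (d) For each $c\notin W$, let $\Delta(c)=\sum_{i:\,c\succ_i d}p_i$, and multiply $g(c)$ by $1+\Delta(c)/w(c)$.
3. Return $W$.

For definiteness, voters pay in a fixed order, each as much as she can, until the cost is met. The proportionality guarantee holds for any choices in step (c).

**Proposition 1 (Main result).** *For every PB instance, Reweighted PB-EAR runs in polynomial time and returns a feasible outcome satisfying $\alpha$-UIPSC with*
$$\alpha(c)=\log_2\bigl(2m\Lambda(c)\bigr).$$

The factor $m$ comes from keeping one multiplier per project. Our second algorithm instead uses a linear program to decide how far voters may move during a whole phase of purchases. Below, $1/0=\infty$, and shares are always computed from $L$.

**Proposition 2.** *There is an absolute constant $K$ with the following property. Given a PB instance and a rational $\varepsilon\in[0,1]$, one can compute in polynomial time an outcome $W$ with $w(W)\le(1+\varepsilon)L$ that satisfies IPSC and*
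$$\sigma(S,\{c\})<K\,w(c)\log_2\bigl(2\min\{\Lambda(c),1/\varepsilon\}\bigr)$$
*for all nonempty $S\subseteq N$ and all $c\notin W$.*

For $\varepsilon=0$ the outcome is feasible. For any fixed $\varepsilon>0$, the shortfall is at most a constant multiple of $w(c)$, whatever the size of the instance. Our constant $K$ is large, so Proposition 1 gives the better bound at realistic sizes. The propositions are proved in the appendix.

## The Case of Multi-winner Voting

In this section, costs and voter weights are one and $m\ge k$. Preferences are strict unless stated otherwise.

Strong-PSC requires
$$|W\cap C'|\ge\min\{|C'|,\ \ell-|Y(S,C')|\}$$
whenever $\ell$ is a positive integer and $|S|>\ell n/(k+1)$. We obtain the following strengthening.

**Corollary 1.** *Let $a=\lceil\log_2(2m(k+1))\rceil$. One can compute in polynomial time a committee $W$ of size $k$ with the following property. Whenever $\ell$ is a positive integer, $|S|>\ell n/(k+1)$ and $C'\not\subseteq W$,*
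$$|W\cap C'|\ \ge\ \ell-|Y\cap W|-\min\{|Y\setminus W|,\ a\},\qquad\text{where }Y=Y(S,C').$$

*Proof.* Run Algorithm 1 with $L=k+1-1/n$. It buys exactly $k$ candidates. Since $|S|(k+1)\ge\ell n+1$, we have $\beta(S)\ge\ell$. Strict preferences give $U(S,C')=C'\cup Y$. By Proposition 1,
$$\ell<|W\cap C'|+|W\cap Y|+1+\min\{|Y\setminus W|,a\}.$$
All terms are integers, so the claim follows. ∎

Similarly, Proposition 2 gives a committee satisfying IPSC in which only an $O(\log(2k)/k)$ fraction of the voters prefer any given rejected candidate to all winners.

The logarithm in our shortfall bounds cannot be replaced by a constant, even if IPSC is dropped.

**Proposition 3.** *Let $q\ge3$ be odd and $k=(q^{q-1}+1)/2$. There is a strict profile with $O(k^2)$ candidates such that every committee $W$ of size at most $k$ has a group $S$ and a candidate $c\notin W$ with*
$$\sigma(S,\{c\})\ge\frac{q-1}{2}=\Bigl(\frac12+o(1)\Bigr)\frac{\ln k}{\ln\ln k}.$$

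Rank-based axioms force a much larger shortfall. A committee satisfies *Rank-JR* if, whenever at least $n/k$ voters have a common candidate in their top $r$ positions, one of them has a winner in her top $r$ positions. Rank-PJR+ implies Rank-JR, so PB-EAR satisfies it (Brill and Peters 2023).

**Proposition 4.** *For every even $k$, there is a strict profile with $O(k^2)$ candidates in which every Rank-JR committee of size at most $k$ rejects a candidate that $n/4$ voters prefer to all winners. These voters have shortfall $k/4$.*

Thus no choice of payments or tie-breaking in PB-EAR yields our guarantees.

**Remark 1 (Approval ballots).** With dichotomous preferences, each purchase of the Method of Equal Shares is paid for by approvers. It is therefore a valid step of Algorithm 1 with $\lambda=0$. That method satisfies EJR+ (Brill and Peters 2023), and adding winners preserves EJR+. Making its purchases first gives a committee that satisfies both EJR+ and the guarantee of Proposition 1.

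## Conclusion

The guarantee of Aziz and Lee for solid coalitions can be kept while every other group receives its share up to a logarithmic multiple of one project's cost. Two questions remain open here. The first is to close the gap between $\log k/\log\log k$ and $\log k$. The second is whether the spoiler bound of Proposition 1 and the $m$-free bound of Proposition 2 can always be met by a single outcome.

## Appendix

### An Accounting Lemma

Both algorithms are *purchase processes*. Voters start with money $x=\beta$. Each purchase funds a new project $d$ and collects at most $w(d)$ from them. At the end, $x(N)<w(c)$ for every project $c$ outside the final outcome $W$.

For $c\notin W$, consider the purchases that begin with $x(N)\ge w(c)$. Let $e(c)$ be the total amount paid in these purchases by voters who strictly prefer $c$ to the project being bought.

**Lemma 1.** *Fix $S$, $C'$ and $c\in C'\setminus W$. Write $U=U(S,C')$ and $Y=Y(S,C')$.*

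*(i) We have $\sigma(S,C')<w(c)+e(c)$.*

*(ii) Suppose that whenever a member of $S$ is about to pay for a project outside $U$, we have $x(S)<w(c)+w(Y\setminus W_0)$, where $W_0$ is the set funded so far. Then $\sigma(S,C')<w(c)+w(Y\setminus W)$.*

*Proof.* (i) Consider the first moment between purchases at which $x(N)<w(c)$. The group holds less than $w(c)$ and has paid at most $w(W\cap U)$ for projects in $U$. Each member strictly prefers $c$ to every project outside $U$, so the group has paid at most $e(c)$ for those projects.

(ii) If no member ever pays outside $U$, the shortfall is at most the group's final money, which is less than $w(c)$. Otherwise, just before the first such purchase, $x(S)\ge\beta(S)-w(W_0\cap U)$. Since $Y\subseteq U$ and $W_0\subseteq W$,
$$
\begin{aligned}
\beta(S)-w(c)&<w\bigl((W_0\cap U)\cup Y\bigr)\\
&\le w\bigl((W\cap U)\cup Y\bigr)=w(W\cap U)+w(Y\setminus W).\qquad∎
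\end{aligned}
$$

### Proof of Proposition 1

The loop condition ensures that step (b) succeeds, and $\lambda$ is one of at most $nm$ values $D(P_i(d))$. There are at most $m$ purchases. All payments are multiples of the reciprocal of a common denominator of the shares and costs. Each $g(c)$ is therefore a product of at most $m$ rationals of polynomial size, and the running time is polynomial. The voters pay every cost in full, so $W$ is feasible.

By the minimality of $\lambda$, the following holds just before each purchase:
$$x\bigl(\{j:D(P_j(c))<\lambda\}\bigr)<w(c)\qquad\text{for every unfunded }c.\tag{1}$$

**The spoiler bound.** Fix $S$, $C'$, $c$, $U$ and $Y$ as in Lemma 1. Suppose $i\in S$ is about to pay for $d\notin U$, and let $W_0$ be the set funded so far. Then $C'\setminus W_0\subseteq P_i(d)$, so $D(C'\setminus W_0)\le\lambda$.

For $j\in S$, let $c_j$ be one of her most preferred projects in $(\{c\}\cup Y)\setminus W_0$. Any project in $P_j(c_j)$ is strictly better than $c$ for $j$, so it lies in $C'\cup Y$. By the choice of $c_j$, it is not in $\{c\}\cup Y$. Hence
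$$P_j(c_j)\subseteq(C'\setminus W_0)\setminus\{c\}.$$
As $c$ has positive length, $D(P_j(c_j))<\lambda$. Summing (1) over $(\{c\}\cup Y)\setminus W_0$ gives $x(S)<w(c)+w(Y\setminus W_0)$. Lemma 1(ii) now yields
$$\sigma(S,C')<w(c)+w(Y\setminus W).\tag{2}$$

**The logarithmic bound.** Consider the purchase of a project $d$. Just before it, let $Q$ be the set of unfunded projects, $R=x(N)$, and $\Phi=\sum_{c\in Q}g(c)$.

For each voter $i$, the set $A_i=\{c\in Q:D(P_i(c))<\lambda\}$ satisfies $D(A_i)\ge\lambda$. If $A_i=Q$, this follows from $\lambda\le D(Q)$. Otherwise, a most preferred $c\in Q\setminus A_i$ has $P_i(c)\subseteq A_i$ and $D(P_i(c))\ge\lambda$. Using (1),
$$\lambda R\le\sum_i x_iD(A_i)=\sum_{c\in Q}\frac{g(c)}{w(c)}\,x(\{i:c\in A_i\})\le\Phi.$$
The purchase increases $\Phi$ by at most
$$\sum_{c\in Q\setminus\{d\}}\frac{g(c)}{w(c)}\Delta(c)=\sum_i p_iD(P_i(d))\le\lambda w(d)\le\Phi\,\frac{w(d)}R.\tag{3}$$

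A paying voter $i$ with $c\succ_i d$, where $c\in Q$, has $D(P_i(c))<D(P_i(d))\le\lambda$. So (1) gives $\Delta(c)<w(c)$. Since $1+u\ge2^u$ on $[0,1]$, the purchase multiplies $g(c)$ by at least $2^{\Delta(c)/w(c)}$.

Now fix $c$ outside the final outcome. If $w(c)>L$, then $e(c)=0$. Otherwise, let $L=R_1>\dots>R_t\ge w(c)$ be the total money before each of the purchases counted in $e(c)$. By (3), purchase $s<t$ multiplies $\Phi$ by at most
$$1+\frac{R_s-R_{s+1}}{R_s}\le\frac{R_s}{R_{s+1}},$$
and purchase $t$ multiplies it by at most 2. Initially $\Phi=m$. After purchase $t$ we therefore have
$$2^{e(c)/w(c)}\le g(c)\le\Phi\le\frac{2mL}{R_t}\le2m\Lambda(c).$$
In both cases $e(c)\le\alpha(c)w(c)$. Lemma 1(i) and (2) together give $\alpha$-UIPSC. ∎

### Proof of Proposition 2

The algorithm repeats the phase described in the next lemma.

**Lemma 2.** *Let $Q\neq\emptyset$ be the set of unfunded projects, and let the voters hold total money $R>0$. One can compute in polynomial time a sequence of fully paid purchases with the following properties.*

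*(i) For each $c$ left unfunded, voters pay at most $864\,w(c)$ in total for projects they like strictly less than $c$.*

*(ii) Suppose $S$ solidly supports $C'$ and $c\in C'$ is unfunded. Whenever a member of $S$ is about to pay for a project outside $U(S,C')$, the group holds less than $w(c)$.*

*(iii) Either at least $R/160$ is spent, or the money left is less than the cost of every unfunded project.*

*Proof.* Let $x$ denote the money at the start of the phase. For $c\in Q$, put
$$P_i(c)=\{d\in Q:d\succ_i c\},\qquad P_i^+(c)=\{d\in Q:d\succsim_i c\}.$$
These sets, and $Q$, stay fixed throughout the phase. The chain $\mathcal P_i=\{\emptyset\}\cup\{P_i^+(c):c\in Q\}$ contains $Q$ and every $P_i(c)$. Let $\mathcal P=\bigcup_i\mathcal P_i$.

**Step 1: a linear program.** We seek numbers $f_P,y_c,z_{ic}\in[0,1]$, for $P\in\mathcal P$, $c\in Q$ and $i\in N$, such that:

- (a) $f_P\ge f_{P'}$ whenever $P\subseteq P'$;
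- (b) $z_{ic}\le y_c$ and $\sum_i x_iz_{ic}=18\,w(c)y_c$;
- (c) $\sum_{c\in Q\setminus P}z_{ic}\le f_P$ for all $i$ and all $P\in\mathcal P_i$;
- (d) $\sum_{i,c}x_iz_{ic}\ge\frac56(1-f_Q)R$;
- (e) $E_c:=\sum_i x_i\max\{0,f_{P_i^+(c)}-y_c\}\le108\,w(c)$ for all $c\in Q$.

With auxiliary variables for the maxima, this is a linear program of polynomial size. We show that it is feasible.

Conditions (a)–(d) define a compact convex set, and each $E_c$ is convex and continuous. The minimax theorem allows us to exchange minimum and maximum for a continuous convex–concave function on nonempty compact convex sets. It therefore suffices to fix $D\in\mathbb R_{\ge0}^Q$ with $\sum_cD_cw(c)=1$, and to satisfy (a)–(d) with $\sum_cD_cE_c\le108$.

Set $\lambda=108/R$ and $V=\emptyset$, and work with a copy of the voters' money. While there is $c\in Q\setminus V$ such that the voters with $D(P_i(c)\setminus V)\le\lambda$ hold at least $18w(c)$, charge them exactly $18w(c)$ and add $c$ to $V$. For the final $V$, define:

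- $y_c=1$ if $c\in V$, and $y_c=0$ otherwise;
- $f_P=1$ if $D(P\setminus V)\le\lambda$, and $f_P=0$ otherwise;
- $z_{ic}$ as the fraction of $x_i$ charged for $c$, or zero if $x_i=0$.

Conditions (a) and (b) are immediate. For (c), suppose $z_{ic}>0$ for some $c\notin P$, where $P\in\mathcal P_i$. Then $P\subseteq P_i(c)$. Since $V$ only grows, $f_P=1$, while $\sum_cz_{ic}\le1$.

Condition (d) is trivial if $f_Q=1$. If $f_Q=0$, then each set
$$A_i=\{c\in Q\setminus V:D(P_i(c)\setminus V)\le\lambda\}$$
has $D(A_i)>\lambda$. Indeed, either $A_i=Q\setminus V$, or it contains $P_i(c)\setminus V$ for a most preferred $c\in Q\setminus(V\cup A_i)$. Let $\tilde x$ be the uncharged money. The stopping condition gives
$$\lambda\tilde x(N)\le\sum_i\tilde x_iD(A_i)\le18\sum_cD_cw(c)=18.$$
Thus $\tilde x(N)\le R/6$, which proves (d).

Finally, voter $i$ contributes to $E_c$ only if $c\notin V$ and $D(P_i^+(c)\setminus V)\le\lambda$. All such projects lie in the largest of these sets $P_i^+(c)\setminus V$, so their total $D$-value is at most $\lambda$. Hence $\sum_cD_cE_c\le\lambda R=108$, and the program is feasible.

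**Step 2: the purchases.** Compute a solution. Call $P\in\mathcal P$ *open* if $f_P\ge1/4$, and call $c\in Q$ *heavy* if $y_c\ge1/8$. Voter $i$ *supports* an unfunded project $c$ if $P_i(c)$ is open and contains no currently unfunded heavy project.

Repeat the following while the supporters of some unfunded project can afford it. Find the least $r$ such that, for some unfunded $d$, the supporters of $d$ with $|P_i(d)|\le r$ can afford it. These voters buy $d$, paying in a fixed order.

*Property (i).* If $c$ is heavy and remains unfunded, nobody pays for a project she likes less than $c$. Suppose $c$ is not heavy, and $i$ pays for $d$ with $c\succ_i d$. Then $P_i^+(c)\subseteq P_i(d)$ is open by (a), so $f_{P_i^+(c)}-y_c>1/8$. By (e), all such voters started the phase with at most $864\,w(c)$ in total.

*Property (ii).* Suppose $i\in S$ is about to pay for $d\notin U(S,C')$. For every $j\in S$, solidity gives
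$$P_j(c)\subseteq(C'\cap Q)\setminus\{c\}\subsetneq P_i(d).$$
So $j$ supports $c$ and $|P_j(c)|<r$. By the minimality of $r$, the group cannot afford $c$.

**Step 3: progress.** At the end of the phase, let $s$ be the amount spent and $x'$ the remaining money. Let $Q'$ be the set of unfunded projects, and let $H\subseteq Q'$ be the heavy ones. Put $Z=\sum_{c\in Q'}w(c)y_c$. By (c) with $P=\emptyset$, we have $\sum_cz_{ic}\le1$ for each voter. So (b) gives $18Z\le R$.

Call voter $i$ *blocked* if some open member of $\mathcal P_i$ meets $H$. A blocked voter supports her most preferred projects in $H$. No project is affordable to its supporters any longer, so the blocked voters hold at most
$$w(H)\le8Z<R/2.$$

Suppose first that $Q$ is open, so that all of $\mathcal P$ is open. If $H\ne\emptyset$, every voter is blocked and $s>R/2$. If $H=\emptyset$, every voter supports every unfunded project, and the second alternative of (iii) holds.

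Now suppose that $Q$ is not open. By (b),
$$18Z=\sum_i\sum_{c\in Q'}x_iz_{ic}\le s+\sum_i\sum_{c\in Q'}x_i'z_{ic}.$$
Each pair $(i,c)$ in the last sum is of at least one of three kinds.

- *$P_i(c)$ is not open.* Then $c$ lies outside the smallest non-open member of $\mathcal P_i$. By (c), these pairs contribute at most $R/4$.
- *Voter $i$ is blocked.* These pairs contribute at most $8Z$.
- *Voter $i$ supports $c$.* The supporters of $c$ hold less than $w(c)$, and $z_{ic}\le y_c$. These pairs contribute at most $Z$.

Therefore $9Z\le s+R/4$. Using $f_Q<1/4$, then (d) and (b), we get
$$\frac{5R}8\le18\sum_{c\in Q}w(c)y_c\le18s+18Z\le20s+\frac R2.$$
Thus $s\ge R/160$, which proves (iii). ∎

We now prove the proposition. Put $\kappa=159/160$ and $\gamma=319/320$, so that $\kappa\le\gamma^2$. Let $\tau$ be the least integer with $319\kappa^\tau\le\varepsilon$, and let $\tau=\infty$ if $\varepsilon=0$.

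Start with $x=\beta$. While some unfunded $c$ has $w(c)\le x(N)$, run the next phase $t=0,1,2,\dots$ of Lemma 2, with every cost multiplied by
$$\rho_t=\gamma^{\max\{0,\,t-\tau\}}.$$

By (iii) and the loop condition, every phase buys a project, so there are at most $m$ phases. The solutions of the linear programs are used only for comparisons. All money amounts therefore keep polynomial size, and the running time is polynomial.

If the second alternative of (iii) occurs, the process stops. Hence phase $t$ starts with at most $\kappa^tL$ money. Purchases in phases $t\le\tau$ are fully paid and cost at most $L$ in total. If $\varepsilon>0$, the true cost of the later purchases is at most
$$\sum_{t>\tau}\frac{\kappa^tL}{\rho_t}\le\kappa^\tau L\sum_{j\ge1}\gamma^j=319\kappa^\tau L\le\varepsilon L.$$

Since $\rho_t\le1$, property (ii) and Lemma 1(ii) with $Y=\emptyset$ give IPSC.

Finally, fix $c\notin W$. At most $1+160\ln\Lambda(c)$ phases start with total money at least $w(c)$. Also, $\sum_t\rho_t\le\tau+320$. Property (i) gives
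$$e(c)\le864\,w(c)\min\{1+160\ln\Lambda(c),\ \tau+320\}.$$
As $\tau=O(\log(2/\varepsilon))$ for $\varepsilon>0$, Lemma 1(i) completes the proof. ∎

### Proof of Proposition 3

Take the complete $q$-ary tree of depth $q-1$, with the children of each internal node numbered $0,\dots,q-1$. Each leaf is a voter and owns $k+1$ candidates. Add one voter outside the tree. There are $2k$ voters, each with share $1/2$, and $(2k-1)(k+1)$ candidates.

Each voter orders the leaves by a depth-first traversal:

- At a node whose child $j$ contains her, she visits the children in the cyclic order $j,j+1,\dots,j-1$ modulo $q$.
- At every other node, she uses the order $0,1,\dots,q-1$.

She ranks candidates in the order of their owners, with a fixed order among the candidates of one owner. In particular, she prefers the candidates of any subtree containing her to all others.

Fix $W$ with $|W|\le k$. Every leaf owns a rejected candidate. For a set $B$ of leaves, let $C_B$ be the candidates they own, and put
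$$\delta(B)=|B|/2-|W\cap C_B|.$$
We identify a node with the set of leaves below it. Every node has odd size, so $|\delta(B)|\ge1/2$ for every node $B$.

*Case 1: some node has children $B_0,\dots,B_{q-1}$ with $\delta(B_j)>0$ for all $j\ge1$.* Let $S=B_1\cup\dots\cup B_{q-1}$, and take a rejected $c\in C_{B_{q-1}}$. A voter in $B_j$, with $j\ge1$, weakly prefers to $c$ only candidates owned by $B_j\cup\dots\cup B_{q-1}$. Hence $U(S,\{c\})\subseteq C_S$, and
$$\sigma(S,\{c\})\ge\delta(S)\ge(q-1)/2.$$

*Case 2: every internal node has a child $B_j$ with $j\ge1$ and $\delta(B_j)<0$.* Start at the root. Mark such a child $B_j$, move to its sibling $B_{j-1}$, and repeat until a leaf is reached. Let $c$ be a rejected candidate of that leaf. The $q-1$ marked nodes are disjoint, so their union $X$ satisfies $\delta(X)\le-(q-1)/2$.

Every voter outside a marked node $B_j$ visits its sibling $B_{j-1}$ before $B_j$. She therefore prefers $c$ to every candidate of $B_j$. Let $S=N\setminus X$. Then $U(S,\{c\})$ is disjoint from $C_X$, and
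$$\sigma(S,\{c\})\ge\bigl(k-|X|/2\bigr)-\bigl(k-|W\cap C_X|\bigr)=-\delta(X)\ge(q-1)/2.$$

The asymptotic expression follows from $\ln k=(1+o(1))\,q\ln q$. ∎

### Proof of Proposition 4

Let $k=2T$. The profile consists of two copies of a gadget and one shared candidate $z$. A gadget has voters $u_1,v_1,\dots,u_T,v_T$ and its own candidates $d$, $x_1,\dots,x_T$ and $y_1,\dots,y_{T-1}$. In both gadgets, write $y_T=z$.

- Voter $u_j$ ranks $d$ in position $3j-1$ and $x_j$ in position $3j$. If $j\ge2$, she ranks $y_{j-1}$ in position $3j-2$.
- Voter $v_j$ ranks $x_j$ in position $3j$ and $y_j$ in position $3j+1$.

Every other position among a voter's first $3T+1$ holds a fresh candidate, which belongs to her gadget and appears in no other voter's first $3T+1$ positions. The rankings are completed arbitrarily. There are $O(k^2)$ candidates and $n=4T$ voters, so $n/k=2$.

Let $W$ satisfy Rank-JR, with $|W|\le k$. In each gadget and for each $j<T$, let $B_j$ be the union of the top $3j+1$ candidates of $v_j$ and of $u_{j+1}$. Both voters rank $y_j$ there, so $W$ meets $B_j$. Likewise, $W$ meets the union of the top $3T+1$ candidates of the two copies of $v_T$.

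These $2T-1$ sets are pairwise disjoint. Designate one winner in each. At most one winner is undesignated, so some gadget owns no undesignated winner. In this gadget, each $B_j$ contains exactly one winner. Moreover, $d$ and the first choice of $u_1$ are rejected, since they lie in none of the $2T-1$ sets.

We show by induction that, in this gadget, $u_j$ has no winner in her top $3j-1$ positions. We have just seen this for $j=1$. Suppose it holds for some $j<T$. Voters $u_j$ and $v_j$ both rank $x_j$ in position $3j$, so Rank-JR forces a winner among the top $3j$ candidates of $v_j$. This is the unique winner in $B_j$, and it is not among the top $3j+1$ candidates of $u_{j+1}$. Those candidates all lie in $B_j$, so none of them wins. Her next candidate is $d$, which is rejected. This completes the induction.

Thus all $T=n/4$ voters $u_1,\dots,u_T$ prefer $d$ to every winner. Their shortfall for $\{d\}$ is their entire share, $k/4$. ∎
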